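# On the stability of the Dirichlet problem for the game $p$-Laplacian on finite weighted graphs

Claude

*Autonomous unpublished manuscript*

Elmoataz, Desquesnes and Toutain (2017) studied existence and uniqueness for the Dirichlet problem of the game $p$-Laplacian on a weighted graph. In this paper, we make their theorem quantitative for every $1<p\le\infty$, with matching upper and lower bounds. We consider connected graphs with at most $n$ vertices and edge weights in $[\omega,1]$, and the best constant $K$ for which the distance from a function to the solution is at most $K$ times its residual. We prove that $\log K$ equals $\log n+n\gamma(p)$ up to factors depending only on $\omega$. Here $\gamma(p)=\log\frac1{p-1}$ for $p\le2$, $\gamma(p)=(p-2)p^{-3/2}$ for $2\le p<\infty$, and $\gamma(\infty)=0$. The same law governs the number of steps that the non-local averaging scheme needs to halve its error. Among fixed exponents, the worst case is therefore polynomial in $n$ only for $p=2$ and $p=\infty$. For $1<p<\infty$, we also find the corresponding law for the equation with a source term.

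**Key words:** Game $p$-Laplacian, weighted graphs, Dirichlet problem, stability, Tug-of-War games

## 1 Introduction

### 1.1 Introduction and motivations

The game $p$-Laplacian on a graph combines a mean with a median or a midrange. It is used to interpolate data in image processing and semi-supervised learning [4, 5, 6]. The main theorem of Elmoataz, Desquesnes and Toutain [5] states that its Dirichlet problem has exactly one solution on a finite connected graph. Their argument covers $1<p<\infty$. The statement remains true for $p=\infty$ [8, 9], while uniqueness fails for $p=1$ [9, Example 6]. Comparison principles for related operators are given in [9, 12].

Uniqueness says that a function with zero residual is the solution. A computation produces only a small residual, so one needs to know how far from the solution such a function can be. One also needs the speed of the averaging scheme of [5], for which that paper shows that any limit is a solution.

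The closest quantitative results are recent. For $p=\infty$ on unweighted graphs, Amir, Nazarov and Peres [1, Lemma 3.3 and Theorem 1.7] proved a polynomial residual estimate and a polynomial convergence time. For the *variational* $p$-Laplacian, Gan, Peres and Zuo [7] proved convergence times polynomial in the number of vertices for each fixed $1<p<\infty$. For the game operator with $p\ne2,\infty$, we know of no result that decides between polynomial and exponential growth.

In this paper, we determine this growth up to a constant factor in its logarithm, uniformly in $p\in(1,\infty]$, for weights bounded below. It is exponential for every fixed $p\ne2,\infty$, already on an unweighted planar graph of maximum degree five. This holds even though, for $p>2$, the operator is a convex combination of two operators with polynomial bounds. If $p$ may depend on the number $n$ of vertices, a polynomial bound holds exactly when
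$$|p-2|=O\Big(\frac{\log n}{n}\Big)\qquad\text{or}\qquad \frac1p=O\Big(\frac{\log^2n}{n^2}\Big).$$

### 1.2 Game $p$-Laplacian

The normalized $p$-Laplacian arises from Tug-of-War with noise [11]. It is a convex combination of the normalized $2$-Laplacian, with coefficient $\beta$, and of the normalized $1$- or $\infty$-Laplacian, with coefficient $\alpha=1-\beta$. The coefficient $\beta$ and the rate $\gamma$ in our estimates are
$$
\beta=\begin{cases}\frac{2(p-1)}p,&1\le p\le2,\\[2pt] \frac2p,&2\le p\le\infty,\end{cases}
\qquad
\gamma(p)=\begin{cases}\log\frac1{p-1},&1<p\le2,\\[2pt] (p-2)p^{-3/2},&2\le p<\infty,\\[2pt] 0,&p=\infty.\end{cases}
\tag{1.1}
$$

### 1.3 Paper organization

Section 2 fixes the operators and the constants to be estimated. Section 3 contains the main theorem, the upper bounds and the analysis of the averaging scheme. Section 4 constructs the graphs that give the lower bounds, and Section 5 concludes.

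## 2 Partial difference equations on graphs

### 2.1 Notations

All graphs $G=(V,E,w)$ are connected, undirected and without loops or multiple edges. They are finite unless stated otherwise. We fix a non-empty set $A\subset V$ with non-empty complement $\partial A=V\setminus A$.

For $0<\omega\le1$, let $\mathcal G(n,\omega)$ be the class of pairs $(G,A)$ with $|V|\le n$ and $\omega\le w(u,v)\le1$ on every edge. Every finite graph with weights in $(0,1]$ belongs to such a class, and $\omega=1$ gives the unweighted graphs.

We write $d_u$ for the number of neighbours of $u$, and $\mu(u)=\sum_{v\sim u}w(u,v)\le d_u$. The maximum norms on $V$ and on $A$ are $\|\cdot\|$ and $\|\cdot\|_A$.

### 2.2 Gradient operators and game $p$-Laplacian

For $f:V\to\mathbb R$, set
$$S^+f(u)=\max_{v\sim u}\sqrt{w(u,v)}\,(f(v)-f(u))^+,\qquad S^-f=S^+(-f),\qquad Df(u)=\max_{v\sim u}(f(v)-f(u))^+ .$$
Following [5, (2.13), (3.4), (3.5)], and abbreviating $\Delta^N_{w,p}$ to $\Delta_p$, we define
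$$
\begin{aligned}
\Delta_2f(u)&=\frac1{\mu(u)}\sum_{v\sim u}w(u,v)(f(v)-f(u)),\\
\Delta_1f(u)&=\operatorname*{median}_{v\sim u}\ \sqrt{w(u,v)}\,(f(v)-f(u)),\\
\Delta_\infty f(u)&=\tfrac12\big(S^+f(u)-S^-f(u)\big).
\end{aligned}
$$
The median of an even number of terms is the mean of the two middle ones. Then
$$\Delta_p=\beta\Delta_2+\alpha\Delta_1\quad(p\le2),\qquad \Delta_p=\beta\Delta_2+\alpha\Delta_\infty\quad(p\ge2).\tag{2.1}$$
Note that $\Delta_p(tf)=t\Delta_pf$ for every real $t$.

We call an operator $\mathcal F=\beta\Delta_2+\alpha\mathcal M$ *admissible* if, for all $f$ and $h$,
$$\mathcal Mf-\mathcal Mh\le D(f-h)\quad\text{on }A.\tag{2.2}$$
Such an operator is continuous. The maximum, the minimum and the median are monotone and commute with the addition of a constant. Since $w\le1$, it follows that $\Delta_p$ is admissible.

### 2.3 Dirichlet problem and stability constants

Given $g:\partial A\to\mathbb R$, the Dirichlet problem is
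$$\Delta_ph=0\ \text{ on }A,\qquad h=g\ \text{ on }\partial A.\tag{2.3}$$
The averaging scheme of [5, (4.5)] starts from any $f^0$ equal to $g$ on $\partial A$, and sets
$$f^{k+1}=\mathrm{NLA}(f^k),\qquad \mathrm{NLA}(f)=\begin{cases}f+\Delta_pf&\text{on }A,\\ f&\text{on }\partial A.\end{cases}\tag{2.4}$$

We study three quantities. Each is required to work for all $(G,A)\in\mathcal G(n,\omega)$ and all boundary data.

- $K_p(n,\omega)$ is the least $K$ such that $\|f-h\|\le K\|\Delta_pf\|_A$ whenever $h$ solves (2.3) and $f=h$ on $\partial A$.
- $K_p^*(n,\omega)$ is the least $K$ such that $\|f-h\|\le K\|\Delta_pf-\Delta_ph\|_A$ for any two functions that agree on $\partial A$. Thus $K_p\le K_p^*$.
- $I_p(n,\omega)$ is the least $k$ such that $\|f^k-h\|\le\frac12\|f^0-h\|$ for every starting function in (2.4), where $h$ solves (2.3).

## 3 Game $p$-Laplacian on graph

### 3.1 Study of the stability of the game $p$-Laplacian equation

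We write $X\asymp Y$ if $cY\le X\le C_\omega Y$, where $c>0$ is absolute and $C_\omega$ depends only on $\omega$. In particular, neither constant depends on $n$ or $p$.

**Theorem 1** *Let $0<\omega\le1$ and $n\ge6$.*

*(a) For $1<p\le\infty$, problem (2.3) has a unique solution, and*
$$\log K_p(n,\omega)\asymp\log n+n\gamma(p).$$

*(b) For $1<p\le\infty$, the scheme (2.4) converges geometrically to this solution, and*
$$\log I_p(n,\omega)\asymp\log n+n\gamma(p).$$

*(c) For $1<p<\infty$ and any $\varphi:A\to\mathbb R$, the problem $\Delta_ph=\varphi$ on $A$, $h=g$ on $\partial A$ has a unique solution, and*
$$\log K^*_p(n,\omega)\asymp\log n+n\log(1/\beta).$$

**Proof of Theorem 1** We combine Propositions 1–4, which are proved below. Existence and uniqueness are contained in Propositions 1 and 2.

Bernoulli's inequality gives $1+28\alpha/(\beta\omega)\le(1+\alpha/\beta)^{28/\omega}=\beta^{-28/\omega}$. By Proposition 1,
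$$K_p\le K_p^*\le\omega^{-1}n^3\beta^{-1-28n/\omega}\qquad(1<p<\infty),\tag{3.1}$$
which is the upper bound in (c).

For $p\le2$, we have $1/\beta=\frac12\big(1+\frac1{p-1}\big)$, and so
$$\tfrac12\gamma(p)\le\log(1/\beta)\le\gamma(p).\tag{3.2}$$
Let $p_0=3200\,\omega^{-2}$. For $2\le p\le p_0$, we have $\log(1/\beta)\le(p-2)/2\le p_0^{3/2}\gamma(p)$. Thus (3.1) gives the upper bound in (a) for $p\le p_0$. For $p\ge p_0$, it follows from Proposition 2, because $p^{-1/2}\le2\gamma(p)$.

For the lower bounds, it suffices to bound the logarithm below by a multiple of each of the two terms separately. Proposition 4(i) gives the term $\log n$. The term $n\gamma(p)$ comes from:

- Proposition 4(iii) and (3.2), when $p\le2$;
- Proposition 4(iv) and $\alpha\beta=2\gamma(p)/\sqrt p$, when $2\le p\le20000$;
- Proposition 4(v) and $\gamma(p)\le p^{-1/2}$, when $20000\le p<\infty$.

The term $n\log(1/\beta)$ in (c) comes from Proposition 4(ii) and (iii). Finally, (b) follows from (a), Proposition 3 and $K_p\ge6$. □

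### 3.2 An estimate for finite $p$

We follow the flux of a function through its level sets, as is classical for the linear Laplacian. Estimating the non-linear part vertex by vertex would put the number of edges in the exponent. The next lemma replaces it by the number of vertices.

**Lemma 1** *Let $z:V\to\mathbb R$, and label the vertices $1,\dots,n$ so that $z_1\ge\dots\ge z_n$. For $1\le k<n$, put*
$$F_k=\sum_{i\le k<j,\ i\sim j}(z_i-z_j).$$
*There are $c_1,\dots,c_{n-1}\ge0$ with $\sum_i c_i\le28n$ such that*
$$\sum_{j\le k}d_j\,Dz(j)\le\sum_{i<k}c_iF_i\qquad(1\le k\le n).$$

**Proof** Only vertices with $Dz(j)>0$ matter. For such a vertex, let $\tau(j)<j$ be its neighbour of smallest label, so that $Dz(j)=z_{\tau(j)}-z_j$. The edges $e_j=\{\tau(j),j\}$ are distinct. Call $j$ *long* if $j-\tau(j)\ge d_j/4$, and *short* otherwise.

The edge $e_j$ contributes $Dz(j)$ to $F_i$ for each $\tau(j)\le i<j$. Hence
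$$\sum_{j\le k,\ j\text{ long}}d_jDz(j)\le4\sum_{i<k}F_i.\tag{3.3}$$

A short vertex $j$ has fewer than $d_j/4$ neighbours of smaller label, and at most $d_j/4$ neighbours in $(j,j+d_j/4]$. So at least $d_j/2$ of its neighbours have label greater than $j+d_j/4$. It follows that $j+d_j/4<n$ and
$$z_j-z_i\le 2F_j/d_j\qquad(j\le i\le j+d_j/4).\tag{3.4}$$

We now split the short vertices into groups. The first short vertex is a *leader*. After a leader $r$, the next leader is the first short $j>r$ with $j>r+d_r/4$ or $d_j>2d_r$. The group of $r$ consists of $r$ and the later short vertices that precede the next leader, if there is one. Every member $j$ satisfies $j\le r+d_r/4$ and $d_j\le2d_r$.

Consider the members $j\le k$ of this group.

- Those with $\tau(j)<r$ have their edges $e_j$ counted in $F_{r-1}$. They contribute at most $2d_rF_{r-1}$, and they exist only if $r-1<k$.
- Those with $\tau(j)\ge r$ number at most $d_r/4$, and satisfy $Dz(j)\le z_r-z_j\le2F_r/d_r$ by (3.4). They contribute at most $d_rF_r$, and they exist only if $r<k$.

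Together with (3.3), this proves the required inequality with coefficients independent of $k$, and
$$\sum_ic_i\le4n+3\sum_{r\text{ leader}}d_r .$$

Call a leader $r$ *closed* if no leader lies in $(r,r+d_r/4]$. The last leader is closed. For closed leaders these intervals are disjoint subsets of $[1,n]$, so their degrees sum to at most $4n$. A leader that is not closed is followed by a leader of more than twice its degree. Hence the run of non-closed leaders just before a closed leader $r$ has total degree at most $d_r$. The degrees of all leaders thus sum to at most $8n$, and $\sum_ic_i\le28n$. □

**Proposition 1** *Let $(G,A)\in\mathcal G(n,\omega)$, let $\beta>0$, and let $\mathcal F$ be admissible. If $f\le h$ on $\partial A$ and $\mathcal Ff\ge\mathcal Fh-\varepsilon$ on $A$, with $\varepsilon\ge0$, then*
$$f\le h+\frac{n^3}{\beta\omega}\Big(1+\frac{28\alpha}{\beta\omega}\Big)^n\varepsilon.\tag{3.5}$$
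*Moreover, the problem $\mathcal Fh=\varphi$ on $A$, $h=g$ on $\partial A$ has a unique solution for all $\varphi$ and $g$.*

**Proof** We may assume $|V|=n$. Apply Lemma 1 to $z=f-h$, and let $m$ be the number of vertices where $z>0$. These vertices lie in $A$, so $m<n$. At each of them, (2.2) gives $-\beta\Delta_2z\le\alpha Dz+\varepsilon$.

Multiply this inequality by $\mu(j)\le d_j$ and sum over $j\le k$, where $k\le m$. The edges inside $\{1,\dots,k\}$ cancel, and we obtain
$$\beta\omega F_k\le n^2\varepsilon+\alpha\sum_{j\le k}d_jDz(j)\le n^2\varepsilon+\alpha\sum_{i<k}c_iF_i .$$
Put $\theta=\alpha/(\beta\omega)$. Induction on $k$ and the arithmetic–geometric mean inequality yield
$$F_k\le\frac{n^2\varepsilon}{\beta\omega}\prod_{i<k}(1+\theta c_i)\le\frac{n^2\varepsilon}{\beta\omega}(1+28\theta)^n .$$
Since $G$ is connected, $z_k-z_{k+1}\le F_k$. Summing over $k\le m$ and using $z_{m+1}\le0$ proves (3.5).

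Now fix $g$, and view $\mathcal F$ as a continuous map from $\mathbb R^A$ to itself. By (3.5), it is injective and has closed image. The image is open by invariance of domain, so the map is bijective. □

The case $\varepsilon=0$ of (3.5) will be called the *comparison principle*.

### 3.3 An estimate for large $p$

The bound (3.5) grows like $p^n$ as $p\to\infty$. Near a solution of (2.3) much more is true, because the slope of a solution almost does not decrease along its steepest edges.

For $p=\infty$, this monotonicity is exact, and it underlies [1, 8, 10]. Quadratic comparison functions for Tug-of-War with a running payoff appear in [10]. We use such parabolas to build a barrier that tolerates the noise.

**Proposition 2** *Let $3200\,\omega^{-2}\le p\le\infty$. Then (2.3) has a unique solution, and*
$$K_p(n,\omega)\le1000\,\omega^{-3/2}\,n^2\exp\Big(\frac{120\,n}{\omega\sqrt p}\Big).\tag{3.6}$$

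**Proof** Assume first that $p<\infty$. Put $\Lambda=\omega^{-1/2}$. Define $\ell(u,v)=w(u,v)^{-1/2}\in[1,\Lambda]$ on edges, and $\ell(u,u)=1$. Set
$$L=\min\Big\{n\Lambda,\ \frac1{40\Lambda\sqrt\beta}\Big\},\qquad b=12\Lambda^2\beta,\qquad e=4bL .$$
The assumption on $p$ gives
$$\alpha\ge1-\tfrac1{1600},\qquad L\ge\Lambda,\qquad \beta L^2\le\tfrac1{1600},\qquad b\le e\le Le\le0.03 .\tag{3.7}$$

*Step 1: a family of supersolutions.* For $s\ge0$, define
$$\sigma_s^+f(u)=\max_v\Big[\frac{f(v)-f(u)}{\ell(u,v)}+s\ell(u,v)\Big],\qquad \sigma_s^-f(u)=\max_v\Big[\frac{f(u)-f(v)}{\ell(u,v)}-s\ell(u,v)\Big],$$
where $v$ ranges over $u$ and its neighbours. The operator
$$\mathcal F_s=\beta\Delta_2+\tfrac\alpha2(\sigma^+_s-\sigma^-_s)$$
is admissible, and $\mathcal F_0=\Delta_p$. Let $f_s$ solve $\mathcal F_sf_s=0$ on $A$ with boundary values $g$. Then $f_0$ is the solution $h$ of (2.3). Since $\sigma_s^+\ge S^++s$ and $\sigma^-_s\le S^--s$, we have
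$$\Delta_pf_s\le-\alpha s\quad\text{on }A.\tag{3.8}$$

A *selection* $\pi$ assigns to each $u\in A$ two vertices $u^+$ and $u^-$, each equal or adjacent to $u$. Write $\ell^\pm=\ell(u,u^\pm)$ and
$$\mathcal L_\pi\phi(u)=\frac\alpha2\sum_\pm\frac{\phi(u^\pm)-\phi(u)}{\ell^\pm}+\beta\Delta_2\phi(u).\tag{3.9}$$
This linear operator is admissible. Let $f_s^\pi$ solve $\mathcal L_\pi f_s^\pi=-\frac\alpha2s(\ell^++\ell^-)$ on $A$ with boundary values $g$. Then $f_s^\pi=f^\pi_0+sT_\pi$, where
$$-\Lambda\le\mathcal L_\pi T_\pi\le0\ \text{ on }A,\qquad T_\pi=0\ \text{ on }\partial A.$$
By comparison, $T_\pi\ge0$.

Let $J_\pi$ be the set of $s\ge0$ for which $u^\pm$ attains the maximum in $\sigma_s^\pm f_s^\pi(u)$ at every $u\in A$. It is defined by finitely many affine inequalities, so it is a closed interval, possibly empty. By uniqueness, $f_s=f_s^\pi$ for $s\in J_\pi$. Choosing maximizers for $f_s$ shows that these finitely many intervals cover $[0,\infty)$. So $s\mapsto f_s$ is continuous and piecewise affine, with slopes among the $T_\pi$.

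We claim that
$$\max T_\pi\le M^*:=132\Lambda L^2(1+\Lambda/L)^{2n}\quad\text{whenever $J_\pi$ contains some } s>0.\tag{3.10}$$
Fix such $\pi$ and $s$. Write $\sigma=\sigma_s^+f_s$ and $\sigma^-=\sigma_s^-f_s$.

*Step 2: the two slopes are close.* Let $u\in A$. Taking $v=u$ in the definition shows that $\sigma(u)\ge s>0$. The equation reads
$$\sigma^-(u)-\sigma(u)=(2\beta/\alpha)\Delta_2f_s(u).$$
For $v\sim u$, we have $f_s(v)-f_s(u)\le\Lambda\sigma(u)$. Hence $\sigma^-(u)\le(1+4\beta\Lambda)\sigma(u)\le2\sigma(u)$. This in turn gives
$$f_s(u)-f_s(v)\le2\Lambda\sigma(u)+s\Lambda^2\le3\Lambda^2\sigma(u).$$
Using the equation again, we obtain
$$(1-b)\sigma\le\sigma^-\le(1+b)\sigma\quad\text{on }A.\tag{3.11}$$

*Step 3: a coordinate on any subset of $A$.* Put
$$P(a,\eta,r)=r\eta+sr^2-a,\qquad Q_u(r)=P(f_s(u),\sigma(u),r).$$
Expanding shows that, for every real $x$,
$$P(a+x\eta-sx^2,\ \eta-2sx,\ r+x)=P(a,\eta,r).\tag{3.12}$$

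Let $W\subset A$ be non-empty, and put $q=\max_{u\in W}Q_u(L)$. Each $Q_u$ increases strictly to infinity on $[0,\infty)$. So, for $u\in W$, there is a unique $R(u)\ge L$ with $Q_u(R(u))=q$, and $\min_WR=L$. We show that, for $u\in W$,
$$R(u^+)\le(1+b)(R(u)+\ell^+)\ \text{ if }u^+\in W,\qquad R(u^-)\le\frac{R(u)}{1-b}-\ell^-\ \text{ if }u^-\in W.\tag{3.13}$$

Write $r=R(u)$, and suppose that $u^+\in W$. We have $f_s(u^+)=f_s(u)+\ell^+\sigma(u)-s(\ell^+)^2$. Test the maximum defining $\sigma^-(u^+)$ with the vertex $u$, and use (3.11):
$$(1+b)\sigma(u^+)\ge\sigma^-(u^+)\ge\sigma(u)-2s\ell^+ .$$
By (3.12) with $x=\ell^+$,
$$Q_{u^+}\big((1+b)(r+\ell^+)\big)\ge P\big(f_s(u^+),\sigma(u)-2s\ell^+,r+\ell^+\big)=q.$$

Suppose next that $u^-\in W$. In the same way, $f_s(u^-)=f_s(u)-\ell^-\sigma^-(u)-s(\ell^-)^2$ and $\sigma(u^-)\ge\sigma^-(u)+2s\ell^-$. Let $\tilde r=r/(1-b)$, so that $\tilde r\ge L\ge\ell^-$. By (3.12) with $x=-\ell^-$, and then (3.11),
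$$Q_{u^-}(\tilde r-\ell^-)\ge P\big(f_s(u),\sigma^-(u),\tilde r\big)\ge Q_u(r)=q.$$
This proves (3.13).

*Step 4: the barrier.* Let $M=\max T_\pi$ and $y=M-T_\pi$. Then $\min y=0$, $y\le M$, and $y=M$ on $\partial A$. Since $\Delta_2y\ge-y$ and $\mathcal L_\pi y\le\Lambda$, we have
$$\frac\alpha2\sum_\pm\frac{y(u^\pm)-y(u)}{\ell^\pm}\le\Lambda+\beta y(u)\qquad(u\in A).\tag{3.14}$$
Let $t<t'$ be consecutive values of $y$. We show that
$$t'\le\max\big\{(1+\Lambda/L)^2\,t,\ 132\Lambda L^2\big\}.\tag{3.15}$$

Apply Step 3 to $W=\{y\le t\}\subset A$, and define
$$\psi(r)=\kappa\big((2L-r)^+\big)^2,\qquad \kappa=t'/(L+\Lambda)^2 .$$
The function $\psi$ is convex and non-increasing, and $\psi\le t'$ on $[L-\Lambda,\infty)$. If $y\ge\psi\circ R$ on $W$, a vertex with $R=L$ gives $t\ge\kappa L^2$, and (3.15) holds.

Otherwise, $y-\psi\circ R$ has a negative minimum on $W$, at some vertex $u$. Write $r=R(u)$. Since $0\le y(u)<\psi(r)\le\kappa L^2$, we have $\xi:=2L-r\in(0,L]$. Put $r^\pm=r\pm\ell^\pm+e$. We claim that
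$$y(u^\pm)-y(u)\ge\psi(r^\pm)-\psi(r).$$
If $u^\pm\in W$, then (3.13), $r<2L$ and $\ell^\pm\le L$ give $R(u^\pm)\le r^\pm$, and the claim follows from minimality. If $u^\pm\notin W$, it follows from $y(u^\pm)\ge t'\ge\psi(r^\pm)$ and $y(u)<\psi(r)$.

By convexity, $\psi(r^+)-\psi(r)\ge-2\kappa\xi(\ell^++e)$. Since $r^-<r<2L$, we also have
$$\psi(r^-)-\psi(r)=2\kappa\xi(\ell^--e)+\kappa(\ell^--e)^2.$$
After division by $\ell^\pm$, the leading terms cancel. By (3.7),
$$\sum_\pm\frac{y(u^\pm)-y(u)}{\ell^\pm}\ge\kappa\Big(\frac14-4Le\Big)\ge\frac\kappa8 .$$
Now (3.14) gives $\kappa/32\le\Lambda+\beta\kappa L^2\le\Lambda+\kappa/1600$. Hence $\kappa\le33\Lambda$ and $t'\le4\kappa L^2\le132\Lambda L^2$. This proves (3.15). As $y$ takes at most $n$ values, the smallest being $0$, (3.10) follows.

*Step 5: conclusion.* By Step 1 and (3.10), $f_s\le h+sM^*$ for all $s\ge0$. Let $f=g$ on $\partial A$, and put $\varepsilon=\|\Delta_pf\|_A$. By (3.8) and comparison,
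$$f\le f_{\varepsilon/\alpha}\le h+M^*\varepsilon/\alpha.$$
The same argument applies to $-f$ and $-h$. Since $2n\Lambda/L\le2+80n\sqrt\beta/\omega$ and $L\le n\Lambda$, the constant $M^*/\alpha$ is at most the right-hand side of (3.6).

It remains to treat $p=\infty$. By comparison, the solutions for finite $p$ lie between $\min g$ and $\max g$. Along a sequence $p\to\infty$, they converge to a solution $h$ for $p=\infty$. For every $f$ equal to $g$ on $\partial A$, the estimate passes to the limit and gives
$$\|f-h\|\le1000\,\omega^{-3/2}n^2\|\Delta_\infty f\|_A.$$
This includes uniqueness. □

### 3.4 Convergence of the non-local averaging scheme

The upper bound below adapts the $\ell^1$ argument used in the proof of [1, Theorem 1.7].

**Proposition 3** *Let $1<p\le\infty$, $(G,A)\in\mathcal G(n,\omega)$ and $K=K_p(n,\omega)$. The iterates (2.4) satisfy*
$$\|f^0-h\|-k\|\Delta_pf^0\|_A\le\|f^k-h\|\le n\exp\Big(-\frac k{nK}\Big)\|f^0-h\|.\tag{3.16}$$
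*Consequently, $K/2\le I_p(n,\omega)\le\lceil nK\log(2n)\rceil$.*

**Proof** If $z=f-\tilde f\le c$ on $V$, then both $\Delta_2z(u)$ and $Dz(u)$ are at most $c-z(u)$. By (2.2), $\mathrm{NLA}(f)-\mathrm{NLA}(\tilde f)\le c$. Thus NLA is monotone and non-expansive. In particular, $\|f^{k+1}-f^k\|\le\|\Delta_pf^0\|_A$, which gives the left inequality. Taking $k=I_p$ in it shows that $K\le2I_p$.

Let $\delta=\|f^0-h\|$, and let $\bar f^k$ be the iterates starting from $h+\delta\mathbf 1_A$. By the property just proved, $\bar f^1\le\bar f^0$. So the sequence $\bar f^k$ decreases, and it stays above both $h$ and $f^k$. The sums $E_k=\sum_u(\bar f^k-h)(u)$ satisfy
$$E_k\le nK\|\bar f^k-\bar f^{k+1}\|\le nK(E_k-E_{k+1}).$$
Hence $f^k-h\le E_k\le n\delta\exp(-k/(nK))$. Changing signs gives the same bound for $h-f^k$. □

### 3.5 Connection with Tug-of-War games

On an unweighted graph, $\mathcal L_\pi$ is the generator of Tug-of-War with noise when the players always choose $u^+$ and $u^-$. For $2<p<\infty$, the solution of $\mathcal L_\pi T=-1$ with zero boundary values is the expected duration of that game.

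Proposition 1 bounds this duration for arbitrary stationary strategies. It applies equally to the biased random walks of [2] with a stationary controller. Exponential slowdown of a walk by a natural bias was observed for a different model in [3].

## 4 Examples

In this section, we prove the lower bounds. All the graphs are unweighted and have maximum degree at most $18$, so they can be used for every $\omega$.

**Proposition 4** *Let $n\ge6$ and $0<\omega\le1$. Then:*

*(i) $K_p(n,\omega)\ge\lfloor(n-1)^2/4\rfloor\ge n$ for $1<p\le\infty$;*

*(ii) $K_p^*(n,\omega)\ge\beta^{-(n-2)}$ for $2\le p<\infty$;*

*(iii) $K_p(n,\omega)\ge\beta^{-n/10}$ for $1<p\le2$;*

*(iv) $K_p(n,\omega)\ge\exp(\alpha\beta n/75)$ for $2\le p<\infty$;*

*(v) $K_p(n,\omega)\ge\exp\big(n/(5000\sqrt p)\big)$ for $20000\le p<\infty$.*

### 4.1 Paths

**Proof of (i) and (ii)** Consider the path $0,1,\dots,n-1$. For (i), take $\partial A=\{0,n-1\}$, $h=0$ and $f(i)=i(n-1-i)$. Each of $\Delta_1f$, $\Delta_2f$ and $\Delta_\infty f$ lies in $[-1,0]$ on $A$, and $\|f\|=\lfloor(n-1)^2/4\rfloor$.

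For (ii), take $\partial A=\{0\}$ and $h(i)=(-2)^i$. Define $\phi(0)=0$ and $\phi(i)-\phi(i-1)=\beta^{i-1}$. Each vertex $1\le i\le n-2$ is a strict local extremum of $h$, and its steepest edge leads to $i+1$. Hence, for small $\delta>0$,
$$\Delta_p(h+\delta\phi)(i)-\Delta_ph(i)=\frac\delta2\big[\phi(i+1)-\phi(i)\big]-\frac{\delta\beta}2\big[\phi(i)-\phi(i-1)\big]=0 .$$
At $i=n-1$, the difference has absolute value $\delta(\alpha/2+\beta)\beta^{n-2}\le\delta\beta^{n-2}$. Since $\|\delta\phi\|\ge\delta$, (ii) follows. □

### 4.2 A chain of triangles

**Proof of (iii) and (iv)** Let $m=\lfloor(n-1)/5\rfloor\ge n/10$. Take a vertex $v_0$ and triangles $u_iv_ix_i$ for $1\le i\le m$. Join $v_{i-1}$ to $u_i$, and attach two leaves to each of $v_1,\dots,v_m$. This graph has $5m+1$ vertices. Let $\partial A=\{v_0\}$ and $h=0$.

For parameters $0<\rho\le\lambda$, define $f$ by
$$f(v_0)=0,\qquad f(u_i)-f(v_{i-1})=\lambda^{i-1},\qquad f(v_i)-f(u_i)=\rho\lambda^{i-1}.$$
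Give $x_i$ the mean of $f(u_i)$ and $f(v_i)$, and give each leaf the value of its neighbour. Then $\Delta_pf=0$ at the leaves and at every $x_i$. After division by $\lambda^{i-1}$, the increments of $f$ are
$$(-1,\ \rho/2,\ \rho)\ \text{ at }u_i,\qquad(-\rho,\ -\rho/2,\ 0,\ 0,\ \lambda)\ \text{ at }v_i\quad(i<m).$$

For $p\le2$, the equations $\Delta_pf=0$ at these vertices are
$$\frac\beta3\Big(\frac{3\rho}2-1\Big)+\frac{\alpha\rho}2=0,\qquad\frac\beta5\Big(\lambda-\frac{3\rho}2\Big)=0 .$$
They hold for $\rho=2\beta/3$ and $\lambda=\beta$.

For $p\ge2$, they are
$$\frac\beta3\Big(\frac{3\rho}2-1\Big)+\frac\alpha2(\rho-1)=0,\qquad\frac\beta5\Big(\lambda-\frac{3\rho}2\Big)+\frac\alpha2(\lambda-\rho)=0 .$$
They hold for
$$\rho=1-\frac\beta3,\qquad\lambda=\rho\,\frac{5-2\beta}{5-3\beta}=1-\frac{2\alpha\beta}{15-9\beta}\le\exp\Big(-\frac{2\alpha\beta}{15}\Big).$$

In both cases, the residual vanishes except at $v_m$, where its absolute value is at most $\rho\lambda^{m-1}\le\lambda^m$. Since $\|f\|\ge1$, we get $K_p\ge\lambda^{-m}$. □

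**Remark 1** Start (2.4) from $f/\|f\|$, which takes values in $[0,1]$. By (3.16), the error is still at least $1/2$ for all $k\le\lambda^{-m}/2$. So the polynomial bounds of [7] have no analogue for the game operator at any fixed $p\in(1,\infty)\setminus\{2\}$.

**Remark 2** On the infinite chain, the same formulas give a bounded non-zero solution with zero boundary value, for each $p\in(1,\infty)\setminus\{2\}$. On that graph, bounded solutions are unique for $p=2$ by recurrence, and for $p=\infty$ by [10].

### 4.3 Nested paths

For large $p$, the chain of triangles gives only an exponent of order $n/p$. To reach $n/\sqrt p$, we nest paths of length comparable to $\sqrt p$, in such a way that the noise carries the game from each path to the next.

**Proof of (v)** Here $\beta\le10^{-4}$. Let $L$ be the least positive even integer with $\beta L^2\ge30$. Then $\beta L^2\le31$ and $L\le4\sqrt p$. Let $O$ be the set of the $L$ odd integers in $(-L,L)$.

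*Step 1: the graph.* Fix $m\ge0$, and build $G$ as follows.

- For $0\le k\le m$, *layer* $k$ is a path with vertices $(k,j)$, $|j|\le12L$. The boundary is $\partial A=\{(0,\pm12L)\}$.
- For $k<m$, identify $(k+1,\pm12L)$ with $(k,\pm8L)$. We call these vertices *junctions* and count them in layer $k$.
- For each path edge, add $r$ new vertices, called *midpoints*, adjacent to both of its ends. Take $r=1$ if $k<m$ and both ends have $|j|\le8L$. Take $r=7$ otherwise.
- For $k<m$ and $j\in O$, join the *source* $(k,j)$ to one midpoint of the edge with ends $(k+1,(3j\pm1)/2)$. We call this midpoint the *connector* of the source.

The path edges that carry a connector are pairwise disjoint, and their ends have $|j|\le3L/2$. The graph has at most $200L(m+1)$ vertices.

*Step 2: a solution.* Set $h(k,j)=(2/3)^kj$, and give each midpoint the mean of the values at its two ends. This is consistent at the junctions, and a source has the same value as its connector.

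At the junction $(k,8L)$, the increments of $h$ sum to
$$(2/3)^k\Big(\frac92-\frac32-\frac92\cdot\frac23\Big)=0,$$
and the same holds at $(k,-8L)$. At all other vertices of $A$, the non-zero increments cancel in pairs. So $\Delta_2h=0$ on $A$.

At each vertex of $A$, the largest and smallest increments are opposite and non-zero, and each is attained once. They lead to the two neighbours in the same layer for a path vertex, and to the two ends for a midpoint. Hence $\Delta_ph=0$ on $A$. Moreover, for all sufficiently small $\phi$,
$$\Delta_p(h+\phi)=\mathcal L\phi\quad\text{on }A,$$
where $\mathcal L$ is the operator (3.9) for this selection.

Let $T$ solve $\mathcal LT=-1$ on $A$, with $T=0$ on $\partial A$. Taking $f=h+\delta T$ with $\delta$ small shows that
$$K_p(n,\omega)\ge\max T\qquad\text{if } n\ge200L(m+1).\tag{4.1}$$

*Step 3: a comparison function.* For $|j|\le12L$, put
$$\chi(j)=12L+\frac1L\sum_{i\in O}|j-i|-\frac{j^2}{144L}.$$
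The middle term equals $|j|$ for $|j|\ge L$, and lies in $[L/2,L]$ for $|j|\le L$. Thus $\chi$ is even and positive, with
$$12L\le\chi(j)\le13L\quad(|j|\le L),\qquad\chi(j)\le13.5L\quad(|j|\le3L/2).$$
Its second difference is
$$\chi''(j):=\chi(j+1)+\chi(j-1)-2\chi(j)=\frac2L\mathbf 1_O(j)-\frac1{72L}.$$

Let $\lambda=\chi(8L)/\chi(12L)=176/207\in(0.85,0.851)$. Define $U(k,j)=\lambda^k\chi(j)$, which is consistent at the junctions. For a midpoint $x$, let $\bar U(x)$ be the mean of $U$ at its two ends. Set $U(x)=\bar U(x)$, unless $x$ is the connector of a source $u$. In that case, set
$$U(x)=\bar U(x)+\frac\beta3\big(U(u)-\bar U(x)\big).$$
These choices give $\mathcal LU=0$ at every midpoint.

If the source $u$ lies in layer $k$, then $0\le\bar U(x)\le11.5L\lambda^k$ and $12L\lambda^k\le U(u)\le13L\lambda^k$. Therefore
$$U(x)-U(u)\le-\tfrac13L\lambda^k,\qquad U(x)-\bar U(x)\le6\beta L\lambda^{k+1}.\tag{4.2}$$

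*Step 4: the inequality $\mathcal LU\le\lambda^m$ on $A$.* Let $u=(k,j)\in A$ be a path vertex other than a junction. It has the same number $r$ of midpoints on each side, and $d_u\ge2+2r\ge4$. The value $\mathcal LU(u)$ is a sum of at most three terms.

- The layer itself contributes $a\lambda^k\chi''(j)$, where $a=\frac\alpha2+\frac{\beta(1+r/2)}{d_u}\in[\frac\alpha2,\frac12]$.
- At most one connector lies on a path edge at $u$. By (4.2), it adds at most $\frac\beta4\cdot6\beta L\lambda^k\le\lambda^k/(200L)$.
- If $u$ is a source, then $d_u=5$. By (4.2), the edge to its connector adds at most $-\beta L\lambda^k/15\le-2\lambda^k/L$.

If $j\notin O$, the first term is at most $-\alpha\lambda^k/(144L)$, so $\mathcal LU(u)\le0$. If $j\in O$, the first term is at most $\lambda^k/L$. In that case $\mathcal LU(u)\le0$ for $k<m$, and $\mathcal LU(u)\le\lambda^m$ for $k=m$.

At the junction $(k,8L)$, the first part of (3.9) is $\frac\alpha2\lambda^k\chi''(8L)<0$. The increments of $U$ sum to $\lambda^k$ times
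$$\tfrac92\big[\chi(8L+1)-\chi(8L)\big]-\tfrac32\big[\chi(8L)-\chi(8L-1)\big]-\tfrac92\lambda\big[\chi(12L)-\chi(12L-1)\big].$$
The first bracket is at most the second and at most $1$. The third is at least $5/6$. So this expression is at most $3-\frac{15}4\lambda<0$. The junction $(k,-8L)$ is symmetric.

*Step 5: conclusion.* The function $23L-U$ vanishes on $\partial A$ and satisfies $\mathcal L(23L-U)\ge-\lambda^m$. By comparison, $23L-U\le\lambda^mT$. Evaluating at $(0,0)$ gives
$$\max T\ge10L\lambda^{-m}.$$

If $n\ge200L$, choose $m=\lfloor n/(200L)\rfloor-1$. Since $10L\lambda^2\ge1$, (4.1) yields $K_p\ge\lambda^{-n/(200L)}$. If $n<200L$, the same inequality follows from (i). Finally, $\log(1/\lambda)\ge0.16$ and $L\le4\sqrt p$ give (v). □

## 5 Conclusion

For $1<p\le\infty$ and weights bounded below, we have strengthened the existence and uniqueness theorem of [5] to a stability estimate and a convergence rate for the averaging scheme. The logarithms of the worst-case constants are determined up to factors independent of $n$ and $p$. For large $p$, the homogeneous equation has an exponent of order $n/\sqrt p$, while the equation with a general source term has one of order $n\log p$.

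We have not determined the exact constants in the exponents or their best dependence on $\omega$. The example of Section 4.3 uses small perturbations of a solution. It does not settle the dependence on large $p$ of the time needed to reach a fixed absolute accuracy from data in $[0,1]$.
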